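# Merging Degree Bounds without Exploration: Efficient Prediction of a Known Graph in Adversarial Order

Claude

*Autonomous unpublished manuscript*

## Abstract

The merging degree $\delta$ of a binary labeled graph charges each cluster the smaller of its two vertex borders. It can be constant when the cutsize is linear in the number $n$ of vertices. Cesa-Bianchi, Gentile and Vitale showed that a learner who steers the exploration of the graph makes at most $\delta$ mistakes. They asked how this protocol relates to the standard one, in which the graph is known and an adversary chooses the order of the vertices.

We show that the merging degree can be exploited efficiently in the standard protocol. We give a deterministic polynomial-time algorithm that makes $\mathcal O((\delta+1)^{4/3}\log^3 n)$ mistakes on every connected undirected graph, in every order. Each corrupted label adds $\mathcal O((\delta+1)^{1/3}\log^3 n)$ to the bound. On graphs excluding a fixed minor, the bound with $L$ corrupted labels is $\mathcal O((\delta+L+1)\log^3 n)$, which is optimal up to the logarithmic factor. With unlimited computation and no corruption, the worst-case number of mistakes is $\Theta(\delta\log(n/\delta))$ for $2\le\delta\le n/2$. We do not prove that the exponent $4/3$ is optimal for efficient algorithms, but we show that lowering it to $1$ would give a polylogarithmic approximation for agnostically learning disjunctions.

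*Keywords:* online learning, graph prediction, merging degree, vertex separators

## 1. Introduction

In online graph prediction, a learner is given a graph and must guess the labels of its vertices in an order chosen by an adversary. Mistake bounds for this problem usually count edges. They depend on the cutsize, which is the number of edges whose endpoints disagree, or on a weighted version of it.

Counting edges can greatly overstate the complexity of a labeling. In a social network, one popular member may be linked to thousands of people in another community. The cutsize is then huge, although one vertex explains all of it.

Cesa-Bianchi, Gentile and Vitale [5] proposed a measure that recognizes this situation. Every cluster has an inner and an outer vertex border, and the *merging degree* $\delta$ is the sum, over the clusters, of the size of the smaller one. Their algorithm makes at most $\delta$ mistakes on a graph it does not know in advance. Its analysis depends on the learner's control of the exploration, which makes entries into a cluster alternate with exits from it. The paper closes by asking about the connections between this protocol and the adversarial one.

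We address the central algorithmic part of this question: can the merging degree be exploited efficiently when the learner has no control over the order? The difficulty is that the few vertices responsible for the cut are unknown, and the adversary may present them last.

Our main result (Theorem 1) is a positive answer. Suppose the binary labels of a known connected graph differ in $L$ places from a labeling of merging degree $\delta$. We give a deterministic polynomial-time algorithm, which knows neither $\delta$ nor $L$, whose number of mistakes is

$$\mathcal O\Big((\delta+L+1)\,\min\big\{(\delta+1)^{1/3},\,\nabla\big\}\,\log^3 n\Big).$$

Here $\nabla$ is the largest ratio of edges to vertices in a minor of the graph; for instance, $\nabla<3$ on planar graphs. To our knowledge, no polynomial-time algorithm for this protocol was known to have a mistake bound polynomial in $\delta$ and $\log n$. As a consequence, the set of vertices that remain connected to a source after $f\ge1$ unknown vertex failures can be learned efficiently with $\mathcal O(f^{4/3}\log^3 n)$ mistakes (Corollary 1).

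We complement this in three ways. When computation is free, trading control of the order for knowledge of the graph costs a factor $\Theta(\log(n/\delta))$ in the worst case (Theorem 2). An efficient bound of order $\delta^{1+c}$ on all graphs yields an approximation ratio of order $d^{\,c}$, up to logarithms, for agnostically learning disjunctions of $d$ variables (Theorem 3). Finally, if the exponent $1/3$ is relaxed to $1/2$, all predictions together take a nearly linear number of arithmetic operations (Theorem 5).

Section 2 fixes the protocol, and Section 3 relates the merging degree to vertex separators. The algorithm is described in Section 4 and analyzed in Section 5. Section 6 deals with running time, and Section 7 lists open questions.

### 1.1. Related work

Efficient algorithms for the adversarial protocol are based on Laplacian kernels [13], seminorm interpolation [10], trees and their linearizations [4, 6, 11], and the Ising model [12]. Their bounds involve the cut edges. A spanning tree has no more cut edges than there are border vertices, so [11] also gives a bound in terms of the *total* number of border vertices. Related alternatives to the cutsize appear in [3] and, for a learner who chooses the order, in [19]. The merging degree pays for only one side of each border, which can be far smaller (see Section 3). For vertex failures, VC-dimension bounds are known [9, 15], but they do not by themselves give an efficient learner.

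We use the low-degree hierarchy that Duan and Pettie [8] introduced for connectivity oracles (see also [18]), in the fast construction of Bhattacharya, Farokhnejad, Saranurak and Wang [2]. The idea of resolving an undamaged part of the hierarchy through its neighbors also comes from [8]. An oracle, however, is told which vertices have failed. Our learner is not, and it must handle both kinds of border as well as corrupted labels.

On the learning side we use the Perceptron, Winnow [16], Weighted Majority [17], and dyadic intervals along a linearized tree [11, 14]. Our subroutine faces a two-sided variant of learning a noisy disjunction, with an unknown set of variables. In the batch setting, approximation ratios of about $d^{1/3}$ are known for noisy disjunctions [1] and for the closely related Red-Blue Set Cover problem [7]. Our treatment of sets by scale, and by their overlap with earlier examples, adapts ideas from these two papers.

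## 2. The prediction protocol

Let $G=(V,E)$ be a simple, undirected, connected graph with $n\ge2$ vertices, and let $\boldsymbol y\in\{-1,+1\}^V$. The learner knows $G$ but not $\boldsymbol y$. At each step $t=1,\dots,n$:

1. The adversary picks a vertex $i_t$ that it has not picked before.
2. The learner predicts the label of $i_t$.
3. The label $y(i_t)$ is revealed.

We write $m$ for the number of mistakes. Our algorithms are deterministic, so the adversary may choose both the order and the labels adaptively.

Throughout, $\lambda=\lceil\log_2 n\rceil+1$ and $N=2^{\lambda-1}\ge n$. A vertex set is *connected* if it is nonempty and induces a connected subgraph. We let $\nabla\ge1/2$ be the maximum of $|E(G')|/|V(G')|$ over the simple minors $G'$ of $G$. If $G$ has no $K_r$ minor, then $\nabla=\mathcal O(r\sqrt{\log r})$ [20].

## 3. The merging degree and its witnesses

The **inner border** $\underline{\partial C}$ of $C\subseteq V$ consists of the vertices of $C$ with a neighbor outside $C$. The **outer border** $\overline{\partial C}$ consists of the vertices outside $C$ with a neighbor in $C$. A **clustering** of a labeling $\boldsymbol y^*$ is a partition $\mathcal P$ of $V$ into connected sets on each of which $\boldsymbol y^*$ is constant. Following [5], its **merging degree** is

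$$\delta(\mathcal P)=\sum_{C\in\mathcal P}\min\big\{|\underline{\partial C}|,\ |\overline{\partial C}|\big\}.$$

We write $\delta(\boldsymbol y^*)$ for the merging degree of the coarsest clustering, which is the one used for binary labels in [5]. It is at most twice the cutsize. Our main theorem holds for every clustering.

As an example, take two adjacent vertices $a,a'$ with $r$ common neighbors, and attach $r$ leaves to each of $a$ and $a'$. Label $a$ and its leaves $+1$, and label $a'$ and its leaves $-1$. Give all the common neighbors the same label. Either choice yields $\delta=2$. Yet the cutsize and the number of border vertices exceed $r$, and every spanning tree has at least $r/2$ cut edges for one of the two choices.

A small merging degree provides a small set of vertices covering all cut edges. This alone is not enough for learning, since the center of a star covers the cut of every labeling. We also need a rule that recovers the remaining labels.

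Given a set $H\subseteq V$, whose elements we call **hubs**, define the **witnesses** of a nonempty set $A\subseteq V$ as follows. They are the vertices of $A\setminus H$ if this set is nonempty, and all vertices of $A$ otherwise.

**Lemma 1.** *Let $\mathcal P$ be a clustering of $\boldsymbol y^*$ and let $\delta=\delta(\mathcal P)$. There are sets $H\subseteq S\subseteq V$, with $|H|\le\delta$ and $|S|\le\max\{1,2\delta\}$, such that:*

*(a) every edge between two different clusters has an endpoint in $S$;*

*(b) if $R$ is connected and disjoint from $S$, then $\overline{\partial R}\ne\emptyset$, and $\boldsymbol y^*$ takes a single value on $R$ and on the witnesses of $\overline{\partial R}$.*

PROOF. Call a cluster $C$ *inner* if $|\underline{\partial C}|\le|\overline{\partial C}|$, and *outer* otherwise. Let $H$ be the union of the inner borders of the inner clusters. Let $S$ consist of $H$, the outer borders of the outer clusters, and one vertex from each cluster. If there are at least two clusters, each contributes at least $1$ to $\delta$. The size bounds follow.

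Consider an edge $(u,v)$ with $u\in C$, $v\in C'\ne C$ and $u\notin S$. Since $u$ lies in both $\underline{\partial C}$ and $\overline{\partial C'}$,

$$C\text{ is outer},\qquad C'\text{ is inner},\qquad v\in H. \tag{1}$$

This proves (a).

By (a), the set $R$ lies in a single cluster $C$. Since $C$ is connected and meets $S$, the border $\overline{\partial R}$ contains a vertex of $C$. If $\overline{\partial R}\subseteq C$, we are done. Otherwise, by (1), $C$ is outer and so contains no hub. The witnesses of $\overline{\partial R}$ are then its non-hubs, and by (1) these all lie in $C$. □

## 4. The Border Prediction Algorithm

Lemma 1 suggests predicting a vertex from the border of a large connected set that contains it and avoids $S$. The Border Prediction Algorithm (BPA) searches for such sets in a hierarchy computed from $G$. It passes their borders to a subroutine, which learns to predict from them.

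### 4.1. Regions

We use one external result about graphs. Here $\alpha$ is the inverse Ackermann function.

**Fact 1** ([2, Theorem 1.1]). *Given $U\subseteq V$, one can compute deterministically, in time $\mathcal O(|E|\,\alpha(n))$, a set $X\subseteq V$ with $|X|\le|U|/2$ and a forest $F\subseteq G$ of maximum degree at most $4$, such that for every component $C$ of $G-X$ the set $U\cap C$ lies in a single tree of $F$.*

Set $X_1=V$. While $X_\ell\ne\emptyset$, apply Fact 1 to $U=X_\ell$, and call the result $(X_{\ell+1},F_\ell)$. There are at most $\lambda$ iterations. Add isolated vertices so that each $F_\ell$ spans $V$.

The **level** of a vertex $u$ is the largest $\ell$ with $u\in X_\ell$. Consider the subgraph induced by the vertices of level at most $\ell$. A **region** of level $\ell$ is a component of this subgraph that contains a vertex of level $\ell$. Its **core** is its set of vertices of level $\ell$. The following properties are immediate.

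- **(R1)** $V$ is a region. Any two regions are disjoint or nested, and distinct regions of the same level are disjoint. The cores partition $V$.
- **(R2)** If $R$ is a region, each vertex of $\overline{\partial R}$ has a higher level than $R$, and lies in the core of a region strictly containing $R$.
- **(R3)** The core of a region of level $\ell$ lies in one tree of $F_\ell$. Indeed, the core is contained in $X_\ell$, and the region is connected and avoids $X_{\ell+1}$.

We order $V$ as follows. For each $\ell$, list the trees of $F_\ell$ one after another, each in depth-first preorder, and keep only the vertices of level $\ell$. Concatenate these lists. From now on, $V$ is identified with $\{1,\dots,n\}$ in this order.

At any time, a region is **mixed** if both labels have been observed in it. BPA predicts $+1$ at the first step. Afterwards it predicts $i_t$ as follows.

1. If every region containing $i_t$ is mixed, it passes the set $\{i_t\}$ to the subroutine.
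2. Otherwise, let $R$ be the largest region containing $i_t$ that is not mixed.
   - (a) If a label has been observed in $R$, it predicts that label.
   - (b) If not, it passes the set $\overline{\partial R}$ to the subroutine.

In cases 1 and 2(b), BPA outputs the subroutine's prediction and then gives it the label $y(i_t)$.

### 4.2. Predicting from a set

The subroutine plays at most $n$ *rounds*. In each round it receives a nonempty set $A\subseteq V$, predicts a sign, and receives a label $\sigma$. We first describe a version SET$(\rho,\theta)$ with two parameters, an integer $\rho\ge1$ and a real $\theta>0$.

The **scales** are the $\lambda$ numbers $D=N,N/2,\dots,1$. Let $\boldsymbol\phi(u)$ be the indicator vector of the $\lambda$ dyadic intervals of $\{1,\dots,N\}$ that contain $u$. For a nonempty set $Q$, let $\boldsymbol\phi(Q)$ be the average of $\boldsymbol\phi(u)$ over $u\in Q$.

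The subroutine keeps a guess $\beta(u)$ for each vertex, initially $+1$. It also has two **sides**, one for each sign $\tau$. Side $\tau$ keeps:

- a vector $\boldsymbol p^\tau$ indexed by the dyadic intervals, initially zero;
- a vector $\boldsymbol w^\tau$ with $2n\lambda$ coordinates, each initially $1/(2n\lambda)$;
- for each scale $D$, an initially empty list of **records** $I_{D,1},I_{D,2},\dots$

The records of side $\tau$ will be subsets of past sets labeled $-\tau$. When the side is understood, $c_D(u)$ is the current number of records of scale $D$ containing $u$.

**Peeling.** Each side processes $A$ as follows. It starts with $Q=A$. For $D=N,N/2,\dots,1$, it removes from $Q$ the set

$$Y_D=\{u\in Q:\ c_D(u)\ge\rho D\}.$$

If $|Q|>D/2$ after this removal, the side stops, and we say that it **stalls** at scale $D$ with set $Q$. On entering scale $D$ we always have $|Q|\le D$. If the side does not stall, the sets $Y_D$ partition $A$.

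**Features.** A side that does not stall computes, for each of its records, the overlap

$$\mu_{D,j}=\sum_{u\in I_{D,j}\cap Y_D}\frac1{c_D(u)}.$$

The record is **hot** if $\mu_{D,j}>\theta$, and **cold** otherwise. The side then forms a vector $\boldsymbol x^\tau\in[0,1]^{2n\lambda}$, with $n$ record coordinates and $n$ vertex coordinates for each scale.

- Record coordinate $(D,j)$ is $1$ if $I_{D,j}$ exists and is hot, and $0$ otherwise.
- For $u\in Y_D$, vertex coordinate $(D,u)$ is the fraction of cold records among the records of scale $D$ containing $u$. For $u\notin Y_D$ it is $0$.

**Prediction and update.** The first applicable rule below is used. If both signs $\tau$ qualify, we take $\tau=+1$. The state changes only after a mistake.

- **(P1)** *Some side $\tau$ stalls, at scale $D$ with set $Q$.* Predict the sign of $\boldsymbol p^\tau\cdot\boldsymbol\phi(Q)$, with zero counted as positive. On a mistake, add $\sigma\boldsymbol\phi(Q)/\lambda$ to $\boldsymbol p^\tau$. If moreover $\sigma=-\tau$, append $Q$ to the list of scale $D$ on side $\tau$.
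- **(P2)** *Some side $\tau$ has $\boldsymbol w^\tau\cdot\boldsymbol x^\tau\ge1/8$.* Predict $\tau$. On a mistake, **demote** side $\tau$: multiply each $w^\tau_a$ by $1-x^\tau_a/2$, and append each nonempty $Y_D$ of that side to its list of scale $D$.
- **(P3)** *Otherwise,* predict $\beta(\min A)$. On a mistake, multiply each $w^\sigma_a$ by $1+x^\sigma_a$, and set $\beta(\min A)=\sigma$.

Each list gains at most one record per round, and records of scale $D$ have at most $D$ elements. In particular $\mu_{D,j}\le1$, so no record is ever hot when $\theta=1$.

**Removing the parameters.** BPA runs one copy of SET$(\rho,\theta)$ for each pair of powers of two $\rho\in[1,N]$ and $\theta\in[1/N,N]$. It follows their weighted majority, starting from equal weights. When the majority errs, the copies that erred are updated and their voting weights are halved. When the majority is right, the round is discarded by all copies.

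Each mistake of the majority removes at least a quarter of the total voting weight. Hence, as in [17], if some copy makes $m'$ mistakes on the retained rounds, the majority makes $\mathcal O(m'+\log\lambda)$ mistakes.

## 5. Analysis

Fix a function $b:V\to\{-1,+1\}$ and a set of hubs $H$. A round $(A,\sigma)$ is **clean** if $b=\sigma$ on all witnesses of $A$, and **dirty** otherwise. We use three parameters:

- $k=\max\{1,|H|\}$;
- $K$, the least number of intervals partitioning $V$ on each of which both $b$ and membership in $H$ are constant;
- $\Lambda\in[1,n]$, an upper bound on the number of dirty rounds.

The first lemma shows that BPA produces rounds for which all three are small.

**Lemma 2.** *Let $\boldsymbol y$ differ in $L$ vertices from a labeling $\boldsymbol y^*$ that has a clustering of merging degree $\delta$. Put $s=2\delta+1+L$, and take $H$ and $S$ from Lemma 1. Then BPA makes at most $\lambda s$ mistakes in case 2(a). Moreover, there is a function $b$ with $K=\mathcal O(\lambda s)$ for which at most $\lambda s+L$ rounds are dirty.*

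PROOF. Call a region **touched** if it contains a vertex of $S$ or a vertex where $\boldsymbol y$ and $\boldsymbol y^*$ differ. By (R1), each level has at most $s$ touched regions. By Lemma 1, $\boldsymbol y$ is constant on every untouched region, so mixed regions are touched. A mistake in case 2(a) makes a new region mixed, which proves the first claim.

Call a tree of $F_\ell$ *active* if it contains the core of a touched region of level $\ell$. There are at most $s$ such trees. Let $b_\ell$ equal $\boldsymbol y^*$ on the active trees of $F_\ell$ and $+1$ elsewhere. Define $b(u)=b_\ell(u)$, where $\ell$ is the level of $u$. By (R3), $b=\boldsymbol y^*$ on the core of every touched region.

We count the sign changes of $b_\ell$ along the full preorder listing of $F_\ell$. At most $2s$ occur between different trees. Within a tree, a change between consecutive vertices requires the tree path joining them to use an edge incident to $S$, by Lemma 1(a). The forest has at most $4|S|$ such edges. Each lies on at most two of these paths, because a depth-first traversal crosses each edge twice. So there are at most $10s$ changes.

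Deleting the vertices of other levels does not increase this number. After concatenating the levels and isolating the hubs, we get $K\le\lambda(10s+1)+2|H|$.

Every vertex of a set passed to the subroutine lies in the core of a mixed region. This is clear in case 1. In case 2(b) it follows from (R2) and the maximality of $R$. Thus $b=\boldsymbol y^*$ on all these sets.

A round from case 1 is therefore dirty only if $y(i_t)\ne y^*(i_t)$. By Lemma 1(b), a round from case 2(b) is dirty only if $R$ is touched. Each region is used in case 2(b) at most once, since afterwards it contains an observed vertex. This gives at most $L+\lambda s$ dirty rounds. □

The next two lemmas concern a run of SET$(\rho,\theta)$ on any sequence of at most $n$ rounds. Let

$$T^\tau=\{u\notin H:\ b(u)=\tau\}.$$

Side $\tau$ tries to detect whether $A$ meets $T^\tau$. Winnow could do this with one feature per vertex, but a single dirty round might then demote many vertices of $T^\tau$ at once. The records limit this damage. Only dirty rounds can record vertices of $T^\tau$, so a set containing many frequently recorded vertices of $T^\tau$ must have a large overlap with one of a few records. That record becomes hot, and its single feature replaces its contribution to the vertex features.

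**Lemma 3.** *For each side $\tau$ there is a vector $\boldsymbol z^\tau\in[0,1]^{2n\lambda}$, with $\|\boldsymbol z^\tau\|_1\le2\lambda\Lambda$, that has the following properties. Let $Z^\tau$ be the sum of $\boldsymbol z^\tau\cdot\boldsymbol x^\tau$ over the rounds in which side $\tau$ is demoted.*

*(a) If side $\tau$ does not stall and $A\cap T^\tau\ne\emptyset$, then $\boldsymbol z^\tau\cdot\boldsymbol x^\tau\ge1$.*

*(b) $Z^\tau\le\lambda\Lambda^2\theta+\lambda^2\Lambda/(\rho\theta)$.*

*(c) If $\theta=1$, there is a set $W$ with $|W|\le\lambda\Lambda/\rho$ such that $Z^\tau$ is at most the sum of $|A\cap W|$ over the dirty rounds.*

PROOF. We omit the superscript $\tau$. Call a record dirty if it was created in a dirty round. Each scale has at most $\Lambda$ dirty records. Records come from rounds labeled $-\tau$, so every record that meets $T$ is dirty.

Let $W_D$ be the set of $u\in T$ with $c_D(u)\ge\rho D$ at the end of the run. Counting incidences with dirty records gives $|W_D|\,\rho D\le\Lambda D$, that is, $|W_D|\le\Lambda/\rho$.

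Define $\boldsymbol z$ to be $1$ on the vertex coordinates $(D,u)$ with $u\in W_D$. Let it be $1/(\rho D)$ on the coordinates of the dirty records of scale $D$, and $0$ elsewhere. Each scale contributes at most $2\Lambda$ to $\|\boldsymbol z\|_1$.

(a) Take $u\in A\cap T$, and let $D$ be the scale with $u\in Y_D$. Then $u\in W_D$, and all $c=c_D(u)\ge\rho D$ records of scale $D$ containing $u$ are dirty. If $h$ of them are hot, then

$$\boldsymbol z\cdot\boldsymbol x\ \ge\ \frac{c-h}{c}+\frac{h}{\rho D}\ \ge\ 1.$$

(b) We first bound the contribution of the vertex coordinates. It is zero in a clean demotion round, because then $A\cap T=\emptyset$. In a dirty one, scale $D$ contributes

$$\sum_{j:\ I_{D,j}\text{ cold}}\ \ \sum_{u\in I_{D,j}\cap Y_D\cap W_D}\frac1{c_D(u)}\ \le\ \Lambda\theta,$$

since each inner sum is at most $\theta$ and vanishes unless the record is dirty. Summing over scales and dirty rounds gives $\lambda\Lambda^2\theta$.

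Next fix a dirty record $I_{D,j}$ and a vertex $u$ in it. Each demotion with $u\in Y_D$ increases $c_D(u)$. Hence the terms $1/c_D(u)$ over these demotions sum to at most $1+\ln n\le\lambda$. The overlaps $\mu_{D,j}$ over all demotions therefore sum to at most $D\lambda$, and the record is hot in at most $D\lambda/\theta$ demotions. Its total contribution to $Z$ is at most $\lambda/(\rho\theta)$. There are at most $\lambda\Lambda$ dirty records, which proves (b).

(c) No record is hot when $\theta=1$, so only the vertex coordinates in dirty rounds contribute. Take $W=\bigcup_D W_D$, and recall that the sets $Y_D$ partition $A$. □

**Lemma 4.** *The number of mistakes of* SET$(\rho,\theta)$ *is*

$$\mathcal O\big(\lambda^2(K+\Lambda)+\lambda k\rho+Z^{+}+Z^{-}\big).$$

PROOF. *Mistakes under (P1).* Fix a side $\tau$. Consider the function equal to $-3\tau$ on $T^{-\tau}$ and to $\tau$ elsewhere. It is constant on each of $K$ intervals, and each interval is a disjoint union of at most $2\lambda$ dyadic intervals. So the function can be written as $u\mapsto\boldsymbol p^*\cdot\boldsymbol\phi(u)$ with $\|\boldsymbol p^*\|^2\le18\lambda K$.

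If a fraction $f$ of $Q$ lies in $T^{-\tau}$, the margin of $\boldsymbol p^*$ is

$$\gamma=\sigma\,\boldsymbol p^*\cdot\boldsymbol\phi(Q)=\sigma\tau(1-4f)\ \ge\ -3.$$

We count the mistakes with $\gamma<1$. At most $\Lambda$ of them occur in dirty rounds. In a clean round with $\sigma=\tau$ we have $f=0$ and $\gamma=1$. In a clean round with $\sigma=-\tau$ we have $Q\setminus H\subseteq T^{-\tau}$, and $\gamma<1$ means $f<1/2$.

In this last case $Q$ contains more than $|Q|/2>D/4$ hubs. Each has $c_D(u)<\rho D$, and each of these counts increases when $Q$ is recorded. At scale $D$ there are at most $k\rho D$ such increases, so the case occurs at most $4k\rho$ times per scale. Altogether, at most $\Lambda+4\lambda k\rho$ mistakes have $\gamma<1$.

On a mistake, $\sigma\,\boldsymbol p^\tau\cdot\boldsymbol\phi(Q)\le0$. Also $\|\boldsymbol\phi(Q)\|^2\le\lambda$. Hence the update changes $\lambda\|\boldsymbol p^\tau-\boldsymbol p^*\|^2$ by at most $1-2\gamma$. This is at most $-1$ when $\gamma\ge1$, and at most $7$ always. The number of mistakes of side $\tau$ under (P1) is therefore at most

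$$18\lambda^2K+8(\Lambda+4\lambda k\rho).$$

*Mistakes under (P2) and (P3).* Consider the potential

$$\Gamma=\sum_{\tau}\sum_a\big(w^\tau_a-z^\tau_a\ln w^\tau_a\big)+\frac14\,\big|\{u\in H:\ \beta(u)\ne b(u)\}\big|.$$

It is nonnegative, since $w\ge z\ln w$ for $w>0$ and $z\in[0,1]$. Initially it is at most $2+4\lambda\Lambda\ln(2n\lambda)+k/4$, and (P1) does not change it. We use the inequalities

$$-\ln(1-x/2)\le x\ln2\le\ln(1+x)\qquad(0\le x\le1).$$

A mistake under (P2) changes $\Gamma$ by at most

$$-\tfrac12\,\boldsymbol w^\tau\cdot\boldsymbol x^\tau+\boldsymbol z^\tau\cdot\boldsymbol x^\tau\ \le\ -\tfrac1{16}+\boldsymbol z^\tau\cdot\boldsymbol x^\tau.$$

Under (P3), neither side stalls and $\boldsymbol w^\sigma\cdot\boldsymbol x^\sigma<1/8$. A mistake changes the double sum in $\Gamma$ by at most $1/8-(\ln2)\,\boldsymbol z^\sigma\cdot\boldsymbol x^\sigma$, and the last term by at most $1/4$. There are three cases.

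- The round is clean and $A\not\subseteq H$. Then $A$ meets $T^\sigma$. By Lemma 3(a), the change is at most $3/8-\ln2<-1/16$.
- The round is clean and $A\subseteq H$. Then a wrong guess on a hub is corrected, and the change is at most $1/8-1/4<-1/16$.
- The round is dirty. The change is at most $3/8$.

Summing, the number of mistakes under (P2) and (P3) is at most $16(\Gamma_0+Z^++Z^-)+7\Lambda$, where $\Gamma_0$ is the initial potential. □

We can now prove the main result.

**Theorem 1.** *Let $G$ be a connected undirected graph with $n\ge2$ vertices. Let the binary labeling $\boldsymbol y$ differ in $L$ vertices from a labeling that has a clustering of merging degree $\delta$. Then, for every order of presentation, the number of mistakes of* BPA *satisfies*

$$m=\mathcal O\Big((\delta+L+1)\,\min\big\{(\delta+1)^{1/3},\,\nabla\big\}\,\log^3 n\Big).$$

PROOF. Let $s=2\delta+1+L$. By Lemma 2, at most $1+\lambda s$ mistakes occur outside the subroutine, and we may take

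$$k\le\delta+1,\qquad K=\mathcal O(\lambda s),\qquad\Lambda=\mathcal O(\lambda s).$$

These parameters remain valid for the subsequence of rounds retained by the weighted majority. It suffices to find one good copy for each term of the minimum.

For the first term, let $\rho$ be the least power of two that is at least $\max\{1,\Lambda k^{-2/3}\}$. Let $\theta$ be the least power of two that is at least $k^{1/3}/\Lambda$. Since $k,\Lambda\in[1,n]$, this copy is among those run by BPA. We have

$$k\rho\le2k+2\Lambda k^{1/3},\qquad\Lambda\theta\le2k^{1/3},\qquad\frac1{\rho\theta}\le k^{1/3}.$$

By Lemmas 3(b) and 4, its number of mistakes is

$$\mathcal O\big(\lambda^2(K+k+\Lambda k^{1/3})\big)=\mathcal O\big(\lambda^3s\,(\delta+1)^{1/3}\big).$$

For the second term, take $\rho=\theta=1$. Fix a side, and let $W$ be the set from Lemma 3(c). By the proof of Lemma 2, the dirty rounds consist of at most $L$ singletons and of borders of distinct touched regions.

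Fix a level $\ell$. Its touched regions are disjoint and connected, and by (R2) their outer borders contain only vertices of higher level. Contract each of these regions to a vertex, and keep also the vertices of $W$ of level greater than $\ell$. This gives a simple minor with at most $s+|W|$ vertices and at least $\sum_R|\overline{\partial R}\cap W|$ edges, where $R$ ranges over the contracted regions. Summing over the levels,

$$Z^\tau\le L+\lambda\nabla(s+\lambda\Lambda)=\mathcal O(\lambda^3s\nabla).$$

Lemma 4 completes the proof. □

**Corollary 1.** *Fix a source vertex in a known connected graph, and let an unknown set of at most $f\ge1$ other vertices fail. Label a vertex $+1$ if it is still connected to the source, and $-1$ otherwise. Then* BPA *makes $\mathcal O(f^{4/3}\log^3n)$ mistakes in every order.*

PROOF. Let $C$ be the set of positive vertices. All vertices of $\overline{\partial C}$ have failed. The other clusters are the components of $G-C$, whose inner borders are disjoint subsets of $\overline{\partial C}$. Hence $\delta(\boldsymbol y)\le2f$. □

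**Remark 1.** With $c\ge2$ possible labels, run one instance of BPA for each bit of the label. A partition into connected, uniformly labeled sets is a clustering for every bit. So Theorem 1 holds with an extra factor $\lceil\log_2c\rceil$.

We now ask how far these bounds can be improved. On every connected graph and for every $d<n$, an adversary can force $d$ mistakes on a deterministic learner using a labeling of merging degree at most $2d$ [5, Theorem 2]. As noted there, this holds when the graph is known. The adversary can also force $L$ mistakes by corrupting at most $L$ labels of a constant labeling. Thus, on every graph excluding a fixed minor, Theorem 1 is minimax optimal up to a factor $\mathcal O(\log^3n)$.

If computation is free, Lemma 1 determines the worst-case rate over all graphs.

**Theorem 2.** *Let $2\le d\le n/2$. On every connected graph with $n$ vertices, the Halving algorithm makes at most $2d\log_2(2en/d)$ mistakes on the class of labelings with $\delta(\boldsymbol y)\le d$. On a path, every deterministic algorithm can be forced to make $\Omega(d\log(n/d))$ mistakes on this class.*

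PROOF. Apply Lemma 1(b) to the components of $G-S$. Their outer borders lie in $S$, so $\boldsymbol y$ is determined by $S$, $H$, and the labels on $S$. The size of the class is therefore at most

$$\sum_{j\le2d}\binom nj4^j\le(2en/d)^{2d}.$$

The number of mistakes of Halving is at most the binary logarithm of this size [16].

The lower bound is the usual binary search argument (see [4]). Split the edges of the path into $c=\lfloor d/2\rfloor$ consecutive blocks of nearly equal length, and put one cut edge in each. The merging degree is at most $2c\le d$. In each block, binary search for the cut edge forces $\lfloor\log_2((n-1)/c)\rfloor$ mistakes. □

**Remark 2.** By [5] and Theorem 2, either control of the exploration or knowledge of the graph is enough to exploit the merging degree. A learner with neither cannot exploit it. Reveal a positive center, then $n-2$ of its neighbors, each labeled against the prediction. Finally reveal a negative vertex adjacent to the center and to all the negative neighbors. The learner makes at least $n-2$ mistakes, while $\delta(\boldsymbol y)=2$.

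Theorems 1 and 2 differ by a factor $\delta^{1/3}$, up to logarithms. The next result ties this gap to a classical problem.

**Theorem 3.** *Let $c\in[0,1]$ and $a\ge0$ be constants. Suppose a polynomial-time algorithm makes $\mathcal O((\delta(\boldsymbol y)+1)^{1+c}\log^an)$ mistakes on every connected graph, for every labeling and order. Suppose we are given $\eta\in(0,1)$ and samples from a distribution on $\{0,1\}^d\times\{-1,+1\}$ on which some monotone disjunction has error at most $\eta$. Then, in time polynomial in $d$ and $1/\eta$, we can construct and evaluate a predictor of expected error $\mathcal O(\eta\,d^{\,c}\log^a(2d/\eta))$.*

PROOF. Draw $q=\lceil d/\eta\rceil$ examples. Build a graph with a root, variable vertices $0,1,\dots,d$ adjacent to the root, and one vertex per example. Join each example to variable $0$ and to the variables that it sets to $1$.

Label the root and the variables of the disjunction $+1$. Label the other variables, including $0$, with $-1$. Give each example its sampled label.

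Let $L$ be the number of examples misclassified by the disjunction. Let $B$ consist of these examples and the negative variables. The outer border of the root's cluster is contained in $B$. A vertex outside both this cluster and $B$ is a correctly classified negative example, and all its neighbors are negative. So the inner borders of the other clusters are disjoint subsets of $B$. Hence

$$\delta(\boldsymbol y)\le2|B|\le2(d+1+L).$$

The variable $L$ is binomial with mean at most $d+1$. Thus $\mathbb E L^2=\mathcal O(d^2)$, and Jensen's inequality gives $\mathbb E(\delta(\boldsymbol y)+1)^{1+c}=\mathcal O(d^{1+c})$. If the examples are presented first, in the order drawn, the expected number of mistakes on them is $\mathcal O(d^{1+c}\log^a(2d/\eta))$.

To obtain a predictor, choose $t$ uniformly in $\{1,\dots,q\}$ and sample the examples at all other positions. To classify a point, place it at position $t$, build the graph, run the algorithm on the first $t-1$ examples, and return its next prediction. The expected error is the expected number of mistakes above, divided by $q$. □

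For $c=1/3$, this gives the same exponent as the batch algorithms of [1, 7]. For $c=0$, it would give a polylogarithmic approximation. Theorem 3 is a reduction and not a hardness proof. In particular, the conditional hardness of Red-Blue Set Cover [7] does not apply, because our predictor need not be a disjunction.

## 6. Computational complexity

We count arithmetic operations on rationals. Each coordinate of $\boldsymbol w^\tau$ is a product of at most $n+1$ rationals of $\mathcal O(\log n)$ bits, and each coordinate of $\boldsymbol p^\tau$ is a sum of at most $n$ such rationals. All numbers used therefore have polynomial length, and the bounds below imply polynomial time in the bit model.

**Theorem 4.** *A run of* BPA *with $m$ mistakes takes $\mathcal O(|E|(m+\log n)\log^3n)$ operations in total, including preprocessing.*

PROOF. By Fact 1, the forests are computed in time $\mathcal O(|E|\,\alpha(n)\lambda)$. One graph search per level finds the regions and their borders. Selecting a region and updating the observed labels takes $\mathcal O(\lambda)$ operations per step.

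By (R2), an edge leaves at most one region of each level. Each region's border is passed to the subroutine at most once. The sets passed thus have total size at most $\lambda|E|+n$.

Consider one copy of SET. It is initialized in $\mathcal O(n\lambda)$ operations. On a set $A$, peeling and rule (P1) take $\mathcal O(|A|\lambda)$ operations. For every scale and vertex we store the indices of the records containing that vertex. There are at most $m$ of them, since records are created only when BPA errs. The overlaps, the nonzero features, and the remaining updates can then be computed in $\mathcal O(|A|(m+1))$ operations. There are $\mathcal O(\lambda^2)$ copies, and the bound follows. □

### 6.1. A variant with nearly linear running time

The factor $m$ in Theorem 4 comes only from the overlaps, which are not needed when $\theta=1$.

**Theorem 5.** *Let* BPA *run only the copies with $\theta=1$. Then it takes $\mathcal O(|E|\log^3n)$ operations in total and, under the assumptions of Theorem 1,*

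$$m=\mathcal O\Big((\delta+L+1)\,\min\big\{(\delta+1)^{1/2},\,\nabla\big\}\,\log^3n\Big).$$

PROOF. No record is hot, so the nonzero features are the vertex coordinates $(D,u)$ with $u\in Y_D$, and they all equal $1$. Only the counts $c_D(u)$ need to be stored. Each of the $\mathcal O(\lambda)$ copies spends $\mathcal O(|A|\lambda)$ operations on a set $A$, which gives the running time.

The bound involving $\nabla$ was proved for the copy $\rho=\theta=1$, which is still present. For the other bound, let $\rho$ be the least power of two that is at least $\max\{1,\Lambda/\sqrt k\}$. Then $k\rho\le2k+2\Lambda\sqrt k$, and Lemma 3(c) gives

$$Z^\tau\le\Lambda|W|\le\lambda\Lambda^2/\rho\le\lambda\Lambda\sqrt k.$$

The claim follows from Lemmas 2 and 4. □

## 7. Conclusions and open questions

The merging degree was introduced for a learner who decides where to look next. We have shown that, on a known graph, it also controls the mistakes of an efficient learner who has no such choice, even when some labels are corrupted.

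The main open question is the best exponent of $\delta$ achievable in polynomial time on general graphs. Our results place it between $1$ and $4/3$, and we have no evidence that $4/3$ is the right value. Any proof that it exceeds $1$, under a standard complexity assumption, would show that choosing the order gives a polynomial computational advantage, although its statistical advantage is only logarithmic.

On graphs excluding a fixed minor, it remains to bring the factor $\log^3n$ down to the single logarithm of Theorem 2. It would also be interesting to treat directed graphs, where the hierarchy used here is not available.
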